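# Sublinear semidefinite relaxation bounds for quadratically constrained bi-quadratic maximization of sums of low-rank squares

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the maximization of a bi-quadratic form in $x\in\Re^m$ and $y\in\Re^n$ over two bounded sets defined by homogeneous quadratic constraints, all but one of which are convex. Up to logarithmic factors, the known polynomial time approximation ratio is $\min\{m,n\}$. We obtain smaller exponents when the objective is a sum of squares of bilinear forms of rank at most $r$. A semidefinite programming (SDP) relaxation of polynomial size then has ratio $O((rmn)^{1/3})$, up to logarithms of the numbers of constraints. If the squares are given, a feasible solution of this quality can be found in randomized polynomial time. For $m=n$ this is a polynomial improvement whenever $r\le n^{1-\epsilon}$. For given squares of rank one, the ratio improves to $(mn)^{1/4}$, again up to logarithms. If $x$ has $m_1$ constraints, all convex, the bi-linear SDP relaxation can also be approximated within $2\sqrt{rmm_1}$ from the given squares. For $r=m_1=1$ and unrestricted $n$, the exponent of $m$ in this last bound is optimal, unless 3SAT with $N$ clauses can be solved in randomized time $2^{O(N^{0.9})}$.

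**Keywords** Bi-quadratic optimization · Semidefinite programming relaxation · Approximation algorithm · Sum of squares · Hardness of approximation

**Mathematics Subject Classification** 15A69 · 68Q17 · 90C22 · 90C26 · 90C59

## 1 Introduction

The subject of this paper is the maximization model

$$
\begin{aligned}
f_{\max}:=\max\ & f(x,y)=\mathcal Bxxyy\\
\text{s.t. }& x^\top A_px\le 1,\quad p=0,1,\dots,m_1,\\
& y^\top B_qy\le 1,\quad q=1,\dots,n_1.
\end{aligned}\tag{1}
$$

Here $x\in\Re^m$, $y\in\Re^n$, $m_1,n_1\ge1$, and $f$ is a bi-quadratic form. The matrix $A_0$ is an arbitrary symmetric matrix, and the other $A_p$ and all $B_q$ are positive semidefinite. We assume that some nonnegative combination of the $A_p$ is positive definite, and likewise for the $B_q$.

Throughout, the objective is a nonzero sum of squares,

$$
f(x,y)=\sum_{k=1}^K(x^\top V_ky)^2,\qquad 1\le \operatorname{rank}V_k\le r. \tag{2}
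$$

Thus $\sqrt{f_{\max}}$ is the largest Euclidean length of a bilinear map on the feasible set. The spectral norm of a third-order tensor and the best separable state problem of quantum physics have this form. In the latter setting, the parameter $r$ corresponds to the Schmidt number [22].

The case $r=1$ consists of the objectives $\sum_j(x^\top C_jx)(y^\top D_jy)$ with $C_j,D_j\succeq0$, that is, sums of Kronecker products of positive semidefinite matrices. It includes all forms $\sum c_{ij}x_i^2y_j^2$ with $c_{ij}\ge0$, and the maximization of the $\ell_4$-norm of a linear map.

Zhang, Ling and Qi [24] studied (1), for general objectives, through its bi-linear SDP relaxation. For (2) this relaxation reads

$$
g^{\rm sdp}_{\max}:=\max_{X\in\mathcal X,\ Y\in\mathcal Y}\ g(X,Y),\qquad g(X,Y)=\sum_k\operatorname{tr}(V_k^\top XV_kY), \tag{3}
$$

where

$$
\mathcal X=\{X\succeq0: A_p\bullet X\le1\ \text{for all }p\},\qquad \mathcal Y=\{Y\succeq0: B_q\bullet Y\le1\ \text{for all }q\}.
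$$

They showed that only logarithmic factors are lost in passing from (3) to (1). Under further assumptions, they approximated (3) with a ratio of order $(m_1+n_1)\max\{m,n\}^2$. Related models were treated in [14,23].

The multilinear method of He, Li and Zhang [6] gives the ratio $\min\{m,n\}$, up to logarithms of the numbers of constraints. For unit spheres, the setting of Ling et al. [13], So [20] saved a logarithmic factor; see also Khot and Naor [10] and Hsieh et al. [9]. Recently Hopkins and Tiegel [8] obtained the ratio $O(\sqrt m)$ for maximizing $\sum_k(a_k^\top x)^4$ over the unit ball, and asked about extensions to the best separable state problem. We know of no earlier improvement of the exponent under general quadratic constraints, even for $r=1$.

We prove three bounds. In each row of the table, the ratio for (1) is the stated one multiplied by

$$
\Lambda:=32\ln(2000m_1)\ln(2000n_1).
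$$

| Objective | Constraints | Ratio | Result |
|---|---|---|---|
| (2) | as in (1) | $2(rmn)^{1/3}$ | Theorem 1 |
| (2) with $r=1$ | as in (1) | $2(mn)^{1/4}(5+\log_2mn)$ | Theorem 2 |
| (2) | $A_0=0$ | $2\sqrt{rmm_1}$ | Theorem 3 |

The algorithms take the matrices $V_k$ as input. The first bound also holds for an SDP relaxation that depends only on the coefficients of $f$ and on the constraints. Hence $f_{\max}$ can be estimated without knowing a decomposition (2).

Two lower bounds accompany these results. Theorem 4 shows that the exponent in Theorem 3 is optimal for $r=m_1=1$, under the assumption on 3SAT stated in the abstract. Proposition 1 shows that, for $m=n$, Theorem 2 is optimal up to logarithms among methods that treat the feasible sets as arbitrary convex sets given by an optimization oracle.

We do not improve the exponent for all bi-quadratic forms. Our bounds give no gain when $r=\min\{m,n\}$, and they do not cover objectives that are not sums of squares.

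Section 2 proves the relaxation bound for general $r$. Section 3 treats rank one and the case of few constraints. The lower bounds are in Sect. 4, and Sect. 5 contains extensions and open questions.

**Notation** We write $A\bullet B=\operatorname{tr}(A^\top B)$. The Frobenius norm is $\|\cdot\|_F$, and $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix. The identity matrix is $I$, and $e_k$ is a coordinate vector. A random sign vector has independent entries, uniform on $\{-1,1\}$. As is usual for relaxation bounds, we treat the convex subproblems as solved exactly; each can be solved to any prescribed accuracy in polynomial time [5].

## 2 Semidefinite relaxation bounds for the bi-quadratic maximization model

We begin with the measure of quality.

**Definition 1** Let $v\ge0$ be the optimal value of a maximization problem, and let $\kappa\ge1$. A feasible solution has *ratio* $\kappa$ if its value is at least $v/\kappa$. An *estimate of ratio* $\kappa$ is a number in $[v/\kappa,v]$.

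Let $\mathcal T$ be the set of triples $(X,W,Y)$ such that

$$
X\in\mathcal X,\qquad Y\in\mathcal Y,\qquad \begin{pmatrix}X&W\\W^\top&Y\end{pmatrix}\succeq0 .
$$

We need two lemmas. The first is a variant of the rounding procedures in [1,7,17,24], in which $x$ and $y$ may be correlated.

**Lemma 1** *Given $(X,W,Y)\in\mathcal T$, one can find in randomized polynomial time a feasible solution $(\bar x,\bar y)$ of* (1) *with*

$$
\Lambda f(\bar x,\bar y)\ \ge\ \max\Big\{g(X,Y),\ \sum_k(V_k\bullet W)^2\Big\}.
$$

*Proof* Choose matrices $P,P'$ with $PP^\top=X$, $PP'^\top=W$ and $P'P'^\top=Y$. After multiplying both on the right by an orthogonal matrix, we may assume that $P^\top A_0P$ is diagonal. Put $x=P\xi$ and $y=P'\xi$, where $\xi$ is a random sign vector. Then $x^\top A_0x=A_0\bullet X\le1$ always, and

$$
Ef(x,y)\ge\sum_k\big(E\,x^\top V_ky\big)^2=\sum_k(V_k\bullet W)^2 .
$$

If we replace $W$ by $0$, we can let $x$ and $y$ depend on disjoint entries of $\xi$. Then $Ef(x,y)=g(X,Y)$. It therefore suffices to find a feasible solution of value at least $Ef/\Lambda$ in either construction.

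Bonami's inequality [18, Ch. 9] states that $Ez^4\le81(Ez^2)^2$ for every polynomial $z$ of degree at most two in random signs. With Minkowski's inequality it gives $Ef^2\le81(Ef)^2$. By the Paley–Zygmund inequality, $f\ge Ef/2$ with probability at least $1/324$.

Next let $M\succeq0$ with $\operatorname{tr}M\le1$, and let $\gamma$ be a standard normal vector. Then

$$
E e^{\xi^\top M\xi/4}=E e^{\gamma^\top M^{1/2}\xi/\sqrt2}\le Ee^{\gamma^\top M\gamma/4}=\det(I-M/2)^{-1/2}\le\sqrt2 .
$$

Put $\ell_1=4\ln(2000m_1)$ and $\ell_2=4\ln(2000n_1)$. By Markov's inequality, all the inequalities $x^\top A_px\le\ell_1$ and $y^\top B_qy\le\ell_2$ hold except with probability $\sqrt2/1000$.

Thus, with probability at least $1/324-\sqrt2/1000>1/600$, the pair $(x/\sqrt{\ell_1},y/\sqrt{\ell_2})$ is feasible and has value at least $Ef/(2\ell_1\ell_2)=Ef/\Lambda$. Repetition makes the failure probability exponentially small. □

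In particular, $f_{\max}\le g^{\rm sdp}_{\max}\le\Lambda f_{\max}$. The second lemma is the optimality condition for determinant maximization, familiar from optimal design [11].

**Lemma 2** *Let $U_k$ have $r_k$ linearly independent columns, and let $\omega_k>0$. If $\hat X$ maximizes $\sum_k\omega_k\ln\det(U_k^\top XU_k)$ over $\mathcal X$, then*

$$
\sum_k\omega_k\,(U_k^\top\hat XU_k)^{-1}\bullet(U_k^\top XU_k)\le\sum_k\omega_kr_k\qquad\text{for all }X\in\mathcal X .
$$

*Proof* The set $\mathcal X$ is compact and convex, and it contains a positive definite matrix. So $\hat X$ exists and the inverses are defined. The assertion says that the derivative at $\hat X$ in the direction $X-\hat X$ is nonpositive. □

Let $X_0$ and $Y_0$ maximize the determinant over $\mathcal X$ and $\mathcal Y$. Lemma 2 gives $X_0^{-1}\bullet X\le m$ on $\mathcal X$ and $Y_0^{-1}\bullet Y\le n$ on $\mathcal Y$. Invertible linear changes of $x$ and of $y$ preserve the ranks in (2). We may therefore normalize the problem so that

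$$
I\in\mathcal X,\qquad I\in\mathcal Y,\qquad \operatorname{tr}X\le m\ \text{ on }\mathcal X,\qquad \operatorname{tr}Y\le n\ \text{ on }\mathcal Y. \tag{4}
$$

We now define the relaxation, a moment relaxation of degree six in the sense of [12]. Call the polynomials $1-x^\top A_px$ and $1-y^\top B_qy$ *slacks*. A linear functional $L$ on the polynomials of degree at most six in $(x,y)$ is *admissible* if $L(1)=1$ and

$$
L(s^2\pi)\ge0
$$

whenever $s$ is a polynomial, $\pi$ is a product of at most two slacks, and $\deg(s^2\pi)\le6$. Put

$$
\bar f:=\sup\{L(f):L\text{ admissible}\}. \tag{5}
$$

This is an SDP of polynomial size, and it is invariant under the changes of variables above. Evaluation at a feasible point is admissible, so $\bar f\ge f_{\max}$.

**Theorem 1** *Suppose that $f$ has a decomposition* (2)*. Then*

$$
f_{\max}\le\bar f\le2(rmn)^{1/3}\Lambda f_{\max}.
$$

*If the $V_k$ are given, a feasible solution of* (1) *with ratio $2(rmn)^{1/3}\Lambda$ can be found in randomized polynomial time.*

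The idea is the following. A linear combination of the forms $x^\top V_ky$ is quadratic, so it can be maximized approximately. We try the combinations given by the rows of a regularized projection matrix. A second determinant maximization shows that one of them must be good, at a cost that depends on $r$ rather than on $m$.

*Proof* Assume (4). Put

$$
\omega_k=\|V_k\|_F^2,\qquad \tau=\sum_k\omega_k=g(I,I).
$$

Let $z_k=x^\top V_ky$, and let $V$ be the $K\times mn$ matrix with $z=V(x\otimes y)$.

*The algorithm.* Let the columns of $U_k$ be an orthonormal basis of the column space of $V_k$. Compute the matrix $\hat X$ of Lemma 2, and then a maximizer $\hat Y$ of $g(\hat X,\cdot)$ over $\mathcal Y$.

For each value $\sigma=2^j\tau/(mn)$ with integer $0\le j\le\log_2mn$, form

$$
G=VV^\top(VV^\top+\sigma I)^{-1},
$$

and solve, for each $k$, the SDP

$$
c_k:=\max_{(X,W,Y)\in\mathcal T}\ \sum_lG_{kl}\,(V_l\bullet W). \tag{6}
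$$

Let $\eta$ be the largest among $\tau$, $g(\hat X,\hat Y)$, and the numbers $\sum_l(V_l\bullet W)^2$ at the computed solutions of (6). Lemma 1 yields a feasible solution of value at least $\eta/\Lambda$. Both assertions of the theorem will follow once we show that

$$
F:=L(f)\le2(rmn)^{1/3}\eta\qquad\text{for every admissible }L. \tag{7}
$$

*Preliminary estimates.* The set $\mathcal T$ is strictly feasible, so SDP duality gives the following fact. If the linearization of a quadratic form $Q(x,y)$ is at most $c$ on $\mathcal T$, then $c-Q$ is a sum of squares of affine functions plus a nonnegative combination of slacks. Call such a polynomial *certified*. By admissibility, $L$ is nonnegative on the product of two certified polynomials and the square of an affine function.

By (4), $m-\|x\|^2$ and $n-\|y\|^2$ are certified. Hence

$$
L(\|x\|^2\|y\|^2)\le mn. \tag{8}
$$

Since $V^\top V\preceq\tau I$, we get $F\le mn\tau$. If $F<2\tau$, then (7) holds. Otherwise one of the values $\sigma$ tried by the algorithm satisfies

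$$
F/4<\sigma mn\le F/2. \tag{9}
$$

Fix this value. The singular value decomposition of $V$ shows that

$$
V^\top(I-G)V\preceq\sigma I,\qquad G^2\preceq\frac{VV^\top}{4\sigma}. \tag{10}
$$

Put $\tilde z=Gz$. The first inequality in (10), together with (8) and (9), gives

$$
L(z^\top\tilde z)\ge F-\sigma mn\ge F/2. \tag{11}
$$

The second inequality in (10), together with the Cauchy–Schwarz inequality at the solution of (6), gives

$$
c_k^2\le\eta\,\|Ge_k\|^2\le\frac{\eta\,\omega_k}{4\sigma}. \tag{12}
$$

Moreover, both $c_k-\tilde z_k$ and $c_k+\tilde z_k$ are certified, because $\mathcal T$ is invariant under $W\mapsto-W$.

*Use of the rank.* Let $S_k=U_k^\top\hat XU_k$ and define

$$
p_k=S_k^{-1/2}U_k^\top x,\qquad q_k=S_k^{1/2}U_k^\top V_ky .
$$

Then $z_k=p_k^\top q_k$ and $\sum_k\|q_k\|^2=g(\hat X,yy^\top)$. By Lemma 2 and by the choice of $\hat Y$, the polynomials

$$
r\tau-\sum_k\omega_k\|p_k\|^2\qquad\text{and}\qquad \eta-\sum_k\|q_k\|^2 \tag{13}
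$$

are certified.

The functional $L$ is nonnegative on squares of cubic polynomials, so it satisfies the Cauchy–Schwarz inequality for vectors of such polynomials. Using (11), (12) and (13), we obtain

$$
\begin{aligned}
\frac{F^2}{4}
&\le L\Big(\sum_k\tilde z_k\,p_k^\top q_k\Big)^2
\le L\Big(\sum_k\tilde z_k^2\|p_k\|^2\Big)\,L\Big(\sum_k\|q_k\|^2\Big)\\
&\le \eta\sum_kc_k^2\,L(\|p_k\|^2)
\le\frac{r\tau\eta^2}{4\sigma}.
\end{aligned}
$$

Since $\tau\le\eta$ and $\sigma>F/(4mn)$, this yields $F^3\le4rmn\,\eta^3$. Hence (7) holds. □

*Remark* The proof uses $r$ only through the inequality $\sum_k\omega_k\operatorname{rank}V_k\le r\tau$. So $r$ may be replaced by the average rank, weighted by $\|V_k\|_F^2$ in the coordinates (4). The rounding algorithm never solves (5).

## 3 Approximation solutions in two special cases

In this section we approximate the bi-linear SDP (3). Lemma 1, with $W=0$, transfers the results to (1) at the cost of a factor $\Lambda$.

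### 3.1 Squares of rank one

Let $V_k=a_kb_k^\top$ and define

$$
\zeta_k(X,Y)=\sqrt{(a_k^\top Xa_k)(b_k^\top Yb_k)}.
$$

Then $g=\|\zeta\|^2$, and each $\zeta_k$ is concave. Maximizing a nonnegative combination of the $\zeta_k$ is therefore a convex problem. This allows us to use the absolute values of the entries of a projection matrix, and to work with the two blocks of variables separately.

**Theorem 2** *Suppose that* (2) *is given with $r=1$. Then a feasible solution of* (3) *with ratio*

$$
2(mn)^{1/4}(5+\log_2mn)
$$

*can be found in polynomial time.*

*Proof* Assume (4). Write $V_k=\sqrt{\omega_k}\,\hat a_k\hat b_k^\top$, where $\hat a_k$ and $\hat b_k$ are unit vectors.

*The algorithm.* First maximize $g(X,I)$ over $\mathcal X$ and $g(I,Y)$ over $\mathcal Y$. Let $\eta_0>0$ be the larger of the two values. Let $P$ be the $K\times m$ matrix with rows $\sqrt{\omega_k}\,\hat a_k^\top$, and put

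$$
M=P^\top P+\frac{\eta_0}{m}I,\qquad \Pi=PM^{-1}P^\top .
$$

Define $\Pi'$ in the same way from the $\hat b_k$, with $n$ in place of $m$. For each $k$, maximize

$$
\sum_l|\Pi_{kl}|\,\zeta_l\qquad\text{and}\qquad\sum_l|\Pi'_{kl}|\,\zeta_l
$$

over $\mathcal X\times\mathcal Y$. Among the $2K+2$ pairs obtained, return one with the largest value of $g$. Call this value $\eta$, so that $\eta\ge\eta_0$.

*Two estimates.* From now on let $(X,Y)$ be optimal for (3). Put

$$
\alpha_k=\|X^{1/2}\hat a_k\|,\qquad\beta_k=\|Y^{1/2}\hat b_k\|,\qquad\zeta_k=\sqrt{\omega_k}\,\alpha_k\beta_k .
$$

By (4), $\alpha_k\le\sqrt m$ and $\beta_k\le\sqrt n$.

Since $0\preceq\Pi\preceq I$, we have $\|\Pi e_k\|^2\le\Pi_{kk}\le m\omega_k/\eta_0$. Applying the Cauchy–Schwarz inequality at the computed maximizer gives

$$
\sum_l|\Pi_{kl}|\,\zeta_l\le\sqrt{\eta\, m\,\omega_k/\eta_0}. \tag{14}
$$

Let $J$ be any set of indices with $\alpha_k>0$, and put $E_J=\sum_{k\in J}\omega_k\alpha_k^2\beta_k$. Let $S$ be the $K\times m$ matrix whose $k$th row is $(\zeta_k/\alpha_k)\hat a_k^\top X^{1/2}$ for $k\in J$, and zero otherwise. For $k\in J$ this row has length $\zeta_k$. Also,

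$$
E_J=\operatorname{tr}(S^\top PX^{1/2})=(M^{-1/2}P^\top S)\bullet(M^{1/2}X^{1/2}).
$$

Furthermore, $M\bullet X=g(X,I)+\eta_0\operatorname{tr}X/m\le2\eta_0$. Therefore, by (14),

$$
E_J^2\le2\eta_0\operatorname{tr}(S^\top\Pi S)
\le2\eta_0\sum_{k\in J}\zeta_k\sum_l|\Pi_{kl}|\,\zeta_l
\le2\eta\sqrt m\sum_{k\in J}\omega_k\alpha_k\beta_k. \tag{15}
$$

*Summation.* Let $\nu=(m/n)^{1/4}$. For $b>0$ take

$$
J=\{k:\alpha_k\ge\nu\beta_k,\ b<\beta_k\le2b\}.
$$

On this set $\alpha_k>\nu b$, so the last sum in (15) is at most $E_J/(\nu b)$. Hence $E_J\le2\eta\sqrt m/(\nu b)$, and

$$
\sum_{k\in J}\zeta_k^2\le2bE_J\le4(mn)^{1/4}\eta .
$$

The choices $b=1,2,4,\dots$ give at most $1+\frac12\log_2n$ nonempty sets. The indices with $\beta_k\le1$ contribute at most $g(X,I)\le\eta$. Thus

$$
\sum_{k:\ \alpha_k\ge\nu\beta_k}\zeta_k^2\le\eta+(4+2\log_2n)(mn)^{1/4}\eta .
$$

The remaining indices satisfy $\beta_k>(n/m)^{1/4}\alpha_k$. For them, the same argument with $\Pi'$ gives the same bound with $\log_2m$ in place of $\log_2n$. Adding the two bounds proves the theorem. □

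The proof uses only that $\mathcal X$ and $\mathcal Y$ are compact convex sets of positive semidefinite matrices, each containing a positive definite one. So the ratio holds for all such sets over which the convex subproblems can be solved.

For example, let $f=\sum_k(a_k^\top x)^2(a_k^\top y)^2$, with the same constraints on $x$ and $y$. Then $f(x,y)^2\le f(x,x)f(y,y)$. Hence $\sum_k(a_k^\top x)^4$ can be maximized over any bounded intersection of centered ellipsoids with ratio $\sqrt m$, up to logarithmic factors. This is the exponent that Hopkins and Tiegel [8] obtained for the ball.

### 3.2 Few constraints on one variable

The next bound does not depend on $n$. As in [8], the proof passes from a spectral norm to a Frobenius norm.

**Theorem 3** *Suppose that* (2) *is given and $A_0=0$. Then a feasible solution of* (3) *with ratio $2\sqrt{rmm_1}$ can be found in polynomial time.*

*Proof* Let $X_0$ maximize the determinant over $\mathcal X$. Instead of (4), choose coordinates in which

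$$
X_0^{-1}+\frac m{m_1}\sum_{p=1}^{m_1}A_p=I .
$$

By Lemma 2, $\operatorname{tr}X\le2m$ on $\mathcal X$. Since $I\preceq X_0$, we have $I\in\mathcal X$. Let $P_k$ be the orthogonal projector onto the column space of $V_k$. Since $A_p\preceq(m_1/m)I$, the matrices $\frac m{rm_1}P_k$ also belong to $\mathcal X$.

For each of these $K+1$ matrices, maximize $g$ over $\mathcal Y$. Let $\eta$ be the best value found.

Let $(X,Y)$ be optimal for (3), and put $Z_k=V_kYV_k^\top$ and $Z=\sum_kZ_k$. By the definition of $\eta$,

$$
\operatorname{tr}Z\le\eta,\qquad Z\bullet P_k\le\frac{rm_1}{m}\eta .
$$

Because $Z_k\preceq(\operatorname{tr}Z_k)P_k$, it follows that

$$
\|Z\|_F^2=\sum_kZ\bullet Z_k\le\frac{rm_1}m\eta^2 .
$$

Hence $g(X,Y)=Z\bullet X\le2m\|Z\|_F\le2\sqrt{rmm_1}\,\eta$. □

## 4 Lower bounds

### 4.1 The problem with one constraint on $x$

**Theorem 4** *Let $\epsilon>0$. Consider the instances of* (1) *in which* (2) *is given with $r=1$, the only constraint on $x$ is $\|x\|^2\le1$, and $n_1=m$. Suppose that a randomized polynomial time algorithm estimates $f_{\max}$, or $g^{\rm sdp}_{\max}$, with ratio $m^{1/2-\epsilon}$ on these instances. Then 3SAT with $N_0$ clauses has a bounded-error randomized algorithm with running time $2^{O(N_0^{0.9})}$.*

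Excluding such an algorithm is a much weaker assumption than the exponential time hypothesis; see [15] for hypotheses of this kind. In the hard instances, $n$ is superpolynomial in $m$.

The proof uses two published results.

- *Dinur's PCP theorem* [2]; see also [3, Theorem 6]. There are a constant $\gamma>0$ and a polynomial time reduction that turns a 3CNF formula with $N_0$ clauses into one with $N_0(\log N_0)^{O(1)}$ clauses. Satisfiability is preserved. If the original formula is unsatisfiable, every assignment violates at least a fraction $\gamma$ of the new clauses.
- *The Motzkin–Straus inequality* [16]. If a graph has clique number at most $\omega$ and $v\ge0$, then $(\sum_kv_k)^2\le\omega\sum_{k\not\sim l}v_kv_l$. The sum is over ordered nonadjacent pairs, including those with $k=l$.

The use of a consistency graph follows Raz and Safra [19] and Dinur and Manurangsi [3]. The random sampling of clauses follows Zuckerman [25].

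*Proof* Apply the PCP theorem, and let $N=N_0(\log N_0)^{O(1)}$ bound the numbers of variables and clauses. We may assume that $N$ is large. Fix an integer $c\ge3$ with $1/c<\epsilon$, and choose a prime $R\in[N^c,2N^c]$. Put

$$
\mathbb F=\mathbb F_R,\qquad m=R^2,\qquad h=\lceil N^{1/8}\rceil,\qquad t=\lceil\gamma^{-1}\ln m\rceil .
$$

*Step 1: blocks and labels.* Place the variables at distinct points of $\{0,\dots,h-1\}^8\subset\mathbb F^8$. Every assignment then extends to a polynomial of total degree at most $8h$. Replace the first coordinate by $\sum_{i=1}^8h^{i-1}w_i$, where $w_1,\dots,w_8$ are the old coordinates. This is an invertible linear change, and since $R>h^8$, the variables now have distinct first coordinates. Write the points as $(s,u,z)\in\mathbb F\times\mathbb F^6\times\mathbb F$.

There are $m$ *blocks*, indexed by $k\in\mathbb F_{R^2}$. Identify $\mathbb F_{R^2}^3$ linearly with $\mathbb F^6$, and let $\lambda_k=(k,k^2,k^3)$. By the Vandermonde determinant, any four of the $\lambda_k$ are affinely independent.

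Give each block $t$ independent uniformly random clauses. By interpolation, choose a polynomial $\psi_k(s)$ of degree less than $3t$ such that the graph of

$$
\theta_k(s,u):=\psi_k(s)+\lambda_k^\top u
$$

contains the points of all variables in these clauses.

A *label* of block $k$ is a polynomial $\ell(s,u)$ of degree at most $24ht$ whose values at these variables are Boolean and satisfy the $t$ clauses. Suppose that an assignment satisfies the clauses of block $k$, and let $\pi$ be its extension. Then $\pi(s,u,\theta_k(s,u))$ is a label. So we may reject the formula if some block has no label. Each block has at most

$$
R^{(24ht+1)^7}=\exp\big(N^{7/8}(\log N)^{O(1)}\big)\le e^N \tag{16}
$$

labels.

Let $\phi_{k,\ell}\in\Re^{\mathbb F^9}$ be the indicator vector, normalized to unit length, of the set

$$
\{(s,u,\theta_k(s,u),\ell(s,u)):(s,u)\in\mathbb F^7\}.
$$

Then

$$
\phi_{k,\ell}^\top\phi_{k',\ell'}=\operatorname{Prob}_{s,u}\{\theta_k=\theta_{k'}\text{ and }\ell=\ell'\}. \tag{17}
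$$

For a *labeling* $(\ell_k)_k$, let $\Phi$ be the matrix with columns $\phi_{k,\ell_k}$.

*Step 2: the instance.* Let $\Gamma$ be a random $m\times R^9$ sign matrix. Consider

$$
\begin{aligned}
\max\ &\sum_{k,\ell}(x^\top\Gamma\phi_{k,\ell})^2\,y_{k,\ell}^2\\
\text{s.t. }&\|x\|^2\le1,\qquad\sum_\ell y_{k,\ell}^2\le1\quad\text{for every }k .
\end{aligned}
$$

It has the required form, and the matrices $V_k$ become integral after a common scaling. By (16), it can be constructed in time $\exp(N^{7/8}(\log N)^{O(1)})$. Maximizing first over $y$, or over $Y$, shows that

$$
f_{\max}=g^{\rm sdp}_{\max}=\max_{\text{labelings}}\|\Gamma\Phi\|^2. \tag{18}
$$

*Step 3: the satisfiable case.* Use the labeling obtained from one extension of a satisfying assignment. By (17), distinct columns of $\Phi$ have inner product $1/R$. Hence $w=\Phi\mathbf 1/\sqrt m$, where $\mathbf 1$ is the all-ones vector, satisfies $\|w\|^2\ge R$. The variable $\|\Gamma w\|^2$ has mean $m\|w\|^2$ and variance at most $2m\|w\|^4$. By Chebyshev's inequality,

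$$
f_{\max}\ge mR/2\qquad\text{with probability at least }1-8/m. \tag{19}
$$

*Step 4: the unsatisfiable case.* A fixed assignment satisfies all clauses of a given block with probability at most $(1-\gamma)^t\le1/m$. The probability that some assignment satisfies $N$ or more blocks is therefore at most

$$
2^N\binom mNm^{-N}\le2^N/N!=o(1).
$$

Assume that this does not happen, and fix any labeling. For $k\ne k'$, write $k\sim k'$ if $\theta_k-\theta_{k'}$ divides $\ell_k-\ell_{k'}$.

Adjacent blocks give the same value to each variable that they share, because $\theta_k-\theta_{k'}$ vanishes there. A clique thus defines an assignment that satisfies all of its blocks. So the clique number is less than $N$.

Now let $k\ne k'$ be nonadjacent. Solve the equation $\theta_k=\theta_{k'}$ for one coordinate of $u$, and substitute the result into $\ell_k-\ell_{k'}$. This gives a nonzero polynomial $\Delta$ in six variables, of degree at most $D:=72ht^2<N$. By (17) and the Schwartz–Zippel lemma,

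$$
\phi_{k,\ell_k}^\top\phi_{k',\ell_{k'}}\le D/R^2. \tag{20}
$$

We claim that $k$ and $k'$ have at most $D$ common neighbors. If $j$ is one, then $\ell_k-\ell_{k'}$ lies in the ideal generated by $\theta_k-\theta_j$ and $\theta_{k'}-\theta_j$. After the substitution these two generators coincide, so their common image divides $\Delta$.

This image is a polynomial in $s$ plus a linear form in the five remaining coordinates of $u$. By the affine independence of the $\lambda$'s, these linear forms are nonzero, and they are pairwise nonproportional as $j$ varies. The images are therefore pairwise nonassociate irreducible factors of $\Delta$. This proves the claim.

Let $H$ be the adjacency matrix of the graph, and let $v\ge0$ be a unit vector. Applying the Motzkin–Straus inequality in each neighborhood, we get

$$
\|Hv\|^2=\sum_j\Big(\sum_{k\sim j}v_k\Big)^2
\le N\sum_j\ \sum_{\substack{k,k'\sim j\\ k\not\sim k'}}v_kv_{k'}
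\le N\Big(m+D\Big(\sum_kv_k\Big)^2\Big)\le N^2m .
$$

So $\|H\|\le NR$. By (17) and (20), the nonnegative matrix $\Phi^\top\Phi$ is bounded entrywise by $I+H/R+(D/m)\mathbf 1\mathbf 1^\top$. Consequently

$$
\|\Phi\|^2\le3N\qquad\text{for every labeling}. \tag{21}
$$

For fixed unit vectors $x,v\in\Re^m$, Hoeffding's inequality and (21) give

$$
\operatorname{Prob}\{(x^\top\Gamma\Phi v)^2>12N^2m\}\le2e^{-2Nm}.
$$

Take a $1/4$-net of the unit sphere with at most $9^m$ points. The spectral norm of an $m\times m$ matrix is at most twice the maximum of its bilinear form on this net. There are at most $e^{Nm}$ labelings, and $2\cdot81^me^{Nm}e^{-2Nm}=o(1)$. By (18) and a union bound,

$$
f_{\max}\le48N^2m\qquad\text{with probability }1-o(1). \tag{22}
$$

The quotient of the bounds in (19) and (22) is

$$
\frac R{96N^2}\ge\frac{m^{1/2-1/c}}{96}>m^{1/2-\epsilon}.
$$

So the assumed algorithm decides satisfiability with bounded error. The total time is $\exp(N^{7/8}(\log N)^{O(1)})\le2^{O(N_0^{0.9})}$. □

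### 4.2 Feasible sets given by an oracle

The algorithm of Theorem 2 needs only to optimize concave functions over $\mathcal X\times\mathcal Y$. For well-bounded convex sets this reduces to linear optimization [5]. The next proposition shows that no method of this generality has a smaller exponent when $m=n$. The argument hides a random set, as in [4,21].

**Proposition 1** *Let $m=n$ be large and $g(X,Y)=\sum_kX_{kk}Y_{kk}$. Let $\mathcal X=\mathcal Y$ range over all compact convex sets of positive semidefinite matrices that contain a positive definite matrix. Suppose that a randomized algorithm makes at most $Q\ge1$ calls to a linear optimization oracle for $\mathcal X$, and returns an estimate of ratio $\kappa$ for $\max g$ with probability at least $2/3$. Then*

$$
\kappa\ge\frac{\sqrt n}{4\ln(10Q)+4}.
$$

*Proof* Let $D$ be a random diagonal matrix whose diagonal entries are independent, equal to $1$ with probability $n^{-1/2}$, and $0$ otherwise. Put $\delta=1/(10Q)$ and

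$$
\mathcal X_0=\{E[\varphi(D)D]:\ 0\le\varphi\le1/\delta,\ E\varphi(D)=1\}.
$$

This polytope contains $I/\sqrt n$. Let $D'$ be an independent copy of $D$. By Jensen's inequality, the optimal value for $\mathcal X_0$ is at most

$$
\ln\big(\delta^{-2}Ee^{D\bullet D'}\big)\le2\ln(1/\delta)+2 .
$$

The optimal value for $\mathcal X_D=\operatorname{conv}(\mathcal X_0\cup\{D\})$ is at least $\operatorname{tr}D$. This is at least $\sqrt n/2$ with probability at least $0.9$.

For a fixed query $C$, the event $C\bullet D>\max_{X\in\mathcal X_0}C\bullet X$ has probability less than $\delta$. Otherwise the mean of $D$ conditioned on this event would belong to $\mathcal X_0$ and exceed the maximum.

Let the oracle for $\mathcal X_D$ give the answer for $\mathcal X_0$ whenever that answer is optimal. With the same random bits, the runs on $\mathcal X_0$ and on $\mathcal X_D$ then coincide with probability at least $0.9$. So, with positive probability, the runs coincide, both estimates are correct, and $\operatorname{tr}D\ge\sqrt n/2$. This gives the bound. □

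## 5 Extensions and discussions

Theorems 1–3 extend to the complex model, with Hermitian constraints and objective $\sum_k|x^HV_ky|^2$. Separating real and imaginary parts doubles $m$ and $n$, and turns each term into two real squares of rank at most $2r$. For $r=1$, each term $|a_k^Hx|^2|b_k^Hy|^2$ is a sum of at most four real squares of rank one. Only the constants change.

Theorem 1 also restricts the instances on which the relaxation (5) can be weak. Let $m=n$, with polynomially many constraints, and suppose that (5) has gap $n^{1-o(1)}$ on a family of sums of squares. Then every decomposition (2) of these objectives must contain a bilinear form of rank $n^{1-o(1)}$.

Two questions remain open. The first is whether the linear ratio can be improved polynomially, in polynomial time, with no restriction on the rank. The second is whether Theorem 2 can be improved by using the ellipsoidal form of the constraints when $m$ and $n$ are comparable. Neither Theorem 4 nor Proposition 1 rules this out.
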